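# SHARP BOUNDS FOR THE LACK OF CONVEXITY IN MULTISTATE CONTROL PROBLEMS IN THE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of a symmetric diffusion matrix shared by several state equations, over a local, $H$-closed control set. Such a set need not be convex, and we determine how large the effect of this can be. Let $N\ge3$ be the dimension and $m=\lceil N/2\rceil$. We show that the maximum principle of the convex theory can only fail by the factor $m/(m-1)$. We also show that a compact set of positive definite matrices which is stable under lamination approximates every matrix of its convex hull up to the factor $\frac12(1+\sqrt{m/(m-1)})$. These factors depend neither on the contrast nor on the number of states. Examples built from two anisotropic materials show that they cannot be lowered, and that no such factors exist for $N=2$. As an application, for $N\geq3$ every stationary design for the compliance is within the factor $m/(m-1)$ of the global minimum, and this is again optimal.

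**Key words.** control in the coefficients, nonconvex control set, maximum principle, $H$-closure, translation method

**AMS subject classifications.** 49K20, 49J45, 74Q20

## 1. Introduction

We are concerned with the choice of a conducting material which has to respond to $k$ different loads. For a bounded open set $\Omega\subset\mathbf R^N$, $N\ge2$, the problem reads

$$\min_{A\in M(\Omega)}J(y_1,\dots,y_k),\tag{1.1}$$

$$-\operatorname{div}A\nabla y_i=f_i\ \text{ in }\Omega,\qquad y_i\in H^1_0(\Omega),\quad 1\le i\le k.\tag{1.2}$$

The data $f_i$ lie in $H^{-1}(\Omega)$, and $J$ is Fréchet differentiable on $H^1_0(\Omega)^k$. The controls are symmetric matrix fields with $\alpha I\le A\le\beta I$, where $0<\alpha<\beta$. Throughout the paper $M(\Omega)$ is closed for the $H$-convergence [10] and local, that is, defined by a pointwise constraint $A(x)\in F(x)$. Given a control $A$, the adjoint states $p_i\in H_0^1(\Omega)$ and the matrix $C$ are defined by

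$$-\operatorname{div}A\nabla p_i=\partial_iJ(y_1,\dots,y_k),\qquad C=\frac12\sum_{i=1}^k(\nabla y_i\otimes\nabla p_i+\nabla p_i\otimes\nabla y_i).$$

If $M(\Omega)$ is convex, a solution $A$ of (1.1) satisfies the maximum principle

$$C:B\le C:A\quad\text{a.e. in }\Omega,\quad\forall B\in M(\Omega).\tag{1.3}$$

Sets which are $H$-closed are not convex in general, but they have some convexity properties. Tartar [13] proved that the effective matrices of mixtures with given proportions, applied to $N-1$ vectors, form a convex set. Francfort and Milton [5] showed that stability under lamination amounts to convexity after certain nonlinear changes of variables. Casado-Díaz, Couce-Calvo, and Martín-Gómez [3] obtained, for every local $H$-closed set, a version of (1.3) with a correction of order two in $B-A$. They deduced that (1.3) itself holds wherever $C$ is not positive definite, and hence everywhere if $k\le N-1$. More recent conditions, whose corrections are given by polarization matrices, are due to Wachsmuth [14].

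These works leave open how much of (1.3) survives where $C$ is positive definite. The correction in [3] is not small unless $B$ is close to $A$, so one could expect that nothing survives at high contrast $\beta/\alpha$. We show that this is so in the plane and in no other dimension, and we find the exact limits. They are expressed by the constants

$$m=\Big\lceil\frac N2\Big\rceil,\quad \eta=1-\frac\alpha\beta,\quad \rho=\sqrt{\frac m{m-\eta}},\quad \kappa=\frac{\beta\rho^2+\alpha}{\alpha\rho^2+\beta},\quad \gamma=\frac{1+\rho}2 .\tag{1.4}$$

The suprema of $\kappa$ and $\gamma$ over all contrasts, approached as $\beta/\alpha\to\infty$, are as follows.

| | $N=2$ | $N=3,4$ | any $N\ge3$ |
|---|---|---|---|
| $\kappa_N=\sup\kappa$ | $\infty$ | $2$ | $m/(m-1)$ |
| $\gamma_N=\sup\gamma$ | $\infty$ | $\frac12(1+\sqrt2)$ | $\frac12\big(1+\sqrt{m/(m-1)}\big)$ |

The results are arranged in the following way.

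In section 3 we prove that, for any $k$, a solution of (1.1) satisfies

$$C:(B-A)^+\le\rho^2\,C:(B-A)^-,\qquad C:B\le\kappa\,C:A\tag{1.5}$$

a.e. where $C$ is positive definite, for every $B\in M(\Omega)$. This is a short consequence of the conditions in [3], used with subspaces of dimensions $1$ and $m$.

Section 4 contains our main result, Theorem 4.1. Let $K$ be a compact set of symmetric matrices between $\alpha I$ and $\beta I$ which is stable under lamination. Then for every $\bar A$ in its convex hull there is $A\in K$ such that

$$A-\alpha I\le\bar A-\alpha I\le\gamma\,(A-\alpha I).\tag{1.6}$$

In particular $A\le\bar A\le\gamma_NA$ if $N\ge3$. Thus, in dimension three, every arithmetic mean of conductivities is reproduced by a composite of them up to the factor $1.207\ldots$, whatever their number, anisotropy and contrast. The proportions in the composite may differ from those in the mean.

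In section 5 we show that $\rho^2$, $\kappa$ and $\gamma$ are the best constants in (1.5) and (1.6), for every $N$, $\alpha$ and $\beta$. Equality in (1.5) occurs at the unique solution of a least squares problem with $k=N$ states, which is the smallest number allowed by [3]. The example rests on a bound for mixtures of two conductors which are not ordered. The ordered case was solved by Grabovsky [7]; for the unordered case in the plane see [2] and the works cited there. We use the translation method of Murat, Tartar, Lurie and Cherkaev (see [8], [9], [12]). For $N=2$ the translation is the classical determinant, while for $N\ge3$ we construct one adapted to the two materials.

In section 6 we take the compliance as cost. Every stationary design is then within the factor $\kappa$ of the minimum, and there are strict local minimizers for which the ratio is arbitrarily close to $\kappa$. Moreover, for $N\ge3$ the supremum of the ratio between the minimum of (1.1) and that of the convexified problem is exactly $\gamma_N$.

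We have not found in the literature a bound for the nonconvexity of general $H$-closed sets which is independent of the contrast.

## 2. Notation

We write $\mathcal M_N$ for the real $N\times N$ matrices, with scalar product $X:Y$ and associated norm $|X|$. The symmetric matrices with $\alpha I\le X\le\beta I$ form the set $\mathcal M^s_N(\alpha,\beta)$. For symmetric $X$, the inequality $X>0$ means that $X$ is positive definite, and $X^+,X^-\geq0$ are its spectral positive and negative parts. For real $t$ we put $t^\pm=\max\{\pm t,0\}$. If $A,B\in\mathcal M_N^s(\alpha,\beta)$, then

$$B-A\le B-\alpha I\le\eta B.\tag{2.1}$$

For $y=(y_1,\dots,y_k)$, the matrix $\nabla y$ has columns $\nabla y_i$. The divergence of a matrix field is taken column by column.

Given a basis $v_1,\dots,v_N$ of $\mathbf R^N$, its dual basis $\xi_1,\dots,\xi_N$ is defined by $v_i\cdot\xi_j=\delta_{ij}$. If $D=\sum d_i\,v_i\otimes v_i$, then $D\xi_i=d_iv_i$, and $D^{-1}=\sum d_i^{-1}\xi_i\otimes\xi_i$ when $D$ is invertible. A positive definite matrix and a symmetric one can always be written as $\sum v_i\otimes v_i$ and $\sum d_i\,v_i\otimes v_i$ in a common basis.

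For $A,B>0$, $D=B-A$, $\theta\in[0,1]$ and $\xi\ne0$, the laminate with normal $\xi$ and proportion $\theta$ of $B$ has the matrix (see [1], [13])

$$L_{\theta,\xi}(A,B)=A+\theta D-\theta(1-\theta)\frac{D\xi\otimes D\xi}{(\theta A+(1-\theta)B)\xi\cdot\xi}.\tag{2.2}$$

A set is *stable under lamination* if it is closed under these operations. The number $L_{\theta,\xi}(A,B)\zeta\cdot\zeta$ is the minimum over $t\in\mathbf R$ of

$$(1-\theta)A(\zeta-\theta t\xi)\cdot(\zeta-\theta t\xi)+\theta B(\zeta+(1-\theta)t\xi)\cdot(\zeta+(1-\theta)t\xi).$$

Hence $L_{\theta,\xi}$ is nondecreasing in both arguments.

If $D$ is invertible and $\theta>0$, then (2.2) is equivalent to $\theta(L_{\theta,\xi}(A,B)-A)^{-1}=D^{-1}+(1-\theta)\,\xi\otimes\xi/(A\xi\cdot\xi)$. Iteration gives Tartar's formula [12]: a set stable under lamination which contains $A$ and $B$ also contains

$$A+\theta\Big(D^{-1}+\frac{1-\theta}m\sum_{i=1}^m\frac{\xi_i\otimes\xi_i}{A\xi_i\cdot\xi_i}\Big)^{-1}\tag{2.3}$$

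for all nonzero vectors $\xi_1,\dots,\xi_m$.

## 3. Optimality conditions

We first recall what we need from [3]. The *admissible directions* at $A\in M(\Omega)$ form the weak-$*$ closure of the set of a.e. limits of $(A_\varepsilon-A)/\varepsilon$, where $A_\varepsilon\in M(\Omega)$ and $\|A_\varepsilon-A\|_{L^\infty}=O(\varepsilon)$. Let $W\subset\mathbf R^N$ be a subspace of dimension $\ell\geq1$, let $P^W$ be the orthogonal projection onto it, and put $X_W=P^WX|_W$. By [3, Lemma 4.11], for $B\in M(\Omega)$ and $D=B-A$, the direction

$$H_{B,W}=D-D\,(B+(\ell-1)A)_W^{-1}P^WD$$

is admissible.

**Definition 3.1.** *A control $A\in M(\Omega)$ is stationary if, for every $B\in M(\Omega)$ and every $W$,*

$$C:H_{B,W}\le0\quad\text{a.e. in }\Omega.\tag{3.1}$$

Every solution of (1.1) is stationary [3, Theorem 4.12]. By continuity in $W$, the exceptional null set in (3.1) can be chosen independent of $W$. For $\ell=1$ the condition becomes

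$$C:D\le\frac{CD\xi\cdot D\xi}{B\xi\cdot\xi}\qquad\forall\xi\ne0.\tag{3.2}$$

*Remark 3.2.* If (3.2) holds and $C:D>0$, then $D$ is invertible and $C>0$. Indeed, $CD\xi\cdot D\xi$ is then positive for all $\xi\neq0$. This is the argument of [3, Corollary 4.18].

**Theorem 3.3.** *Assume that $M(\Omega)$ is local and $H$-closed, with values in $\mathcal M_N^s(\alpha,\beta)$. Let $A$ be stationary and $B\in M(\Omega)$. Then both inequalities (1.5) hold a.e. in $\{C>0\}$, and $C:B\le C:A$ a.e. in the rest of $\Omega$.*

*Proof.* The last assertion is Remark 3.2. Fix a point where $C>0$ and (3.1) holds for all $W$. Take any basis such that $D=\sum d_i\,v_i\otimes v_i$, and put

$$c_i=Cv_i\cdot v_i>0,\qquad S^\pm=\sum_ic_id_i^\pm .$$

Then $C:D=S^+-S^-$. We claim that

$$S^+\le\rho^2S^-.\tag{3.3}$$

By Remark 3.2 we may assume that no $d_i$ vanishes. Then $m$ of them, say $d_1,\dots,d_m$, have the same sign.

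Suppose that they are positive. By (2.1), $d_i=D\xi_i\cdot\xi_i\le\eta B\xi_i\cdot\xi_i$. So (3.2) with $\xi=\xi_i$ gives $C:D\le\eta c_id_i$ for $i\le m$. Averaging, we get $S^+-S^-\le(\eta/m)S^+$, which is (3.3).

Suppose that they are negative. Let $\Xi$ be the matrix with columns $\xi_1,\dots,\xi_m$ and let $W$ be its range. Since $-D\le\eta A$, the matrix $G=B+(m-1)A=mA+D$ satisfies

$$\Xi^tG\,\Xi\ge\Big(\frac m\eta-1\Big)\operatorname{diag}(|d_1|,\dots,|d_m|).$$

Using $G_W^{-1}P^W=\Xi(\Xi^tG\,\Xi)^{-1}\Xi^t$, we obtain

$$DG_W^{-1}P^WD\le\frac\eta{m-\eta}\sum_{i=1}^m|d_i|\,v_i\otimes v_i .$$

As $\eta/(m-\eta)=\rho^2-1$, condition (3.1) gives $S^+-S^-\le(\rho^2-1)S^-$. This proves (3.3).

An orthonormal basis of eigenvectors of $D$ now gives the first inequality in (1.5). For the second, choose the basis so that $A=\sum v_i\otimes v_i$. Then $-\eta\le d_i\le\eta\beta/\alpha$, and so $\alpha S^++\beta S^-\le(\beta-\alpha)\,C:A$. The function $t\mapsto(t-1)/(\alpha t+\beta)$ increases on $[0,\infty)$. Therefore (3.3) yields

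$$C:D\le\frac{\rho^2-1}{\alpha\rho^2+\beta}(\alpha S^++\beta S^-)\le\frac{(\rho^2-1)(\beta-\alpha)}{\alpha\rho^2+\beta}\,C:A=(\kappa-1)\,C:A.\qquad\square$$

## 4. Distance to the convex hull

**Theorem 4.1.** *Let $K\subset\mathcal M_N^s(\alpha,\beta)$ be compact and stable under lamination. For every $\bar A\in\operatorname{co}K$ there exists $A\in K$ which satisfies (1.6).*

For a mean of two matrices we use a suitable laminate. Repeating that step for a mean of many matrices would accumulate the losses. We avoid this by separating a case in which mixing loses nothing from a case in which all the matrices can be treated at once.

It suffices to prove the theorem with $\alpha$ replaced by any smaller positive number, since $K$ is compact and $\gamma$ is continuous in $\alpha$. So we assume in this section that

$$B':=B-\alpha I>0\qquad\forall B\in\operatorname{co}K .$$

We call $\bar A\in\operatorname{co}K$ *dominated* if $\bar A'\le\gamma B'$ for some $B\in K$.

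**Lemma 4.2.** *Let $\bar A\in\operatorname{co}K$, and suppose that no $A\in K$ satisfies (1.6). Then there exist $A\in K$ and $C>0$ such that (3.2) holds for every $B\in K$, and*

$$\gamma A'<\bar A',\qquad C:A'=1,\qquad \operatorname{tr}\big((A')^{-1}\bar A'\big)\le N\,C:\bar A'.\tag{4.1}$$

*Moreover, $\bar A$ is not dominated.*

*Proof.* Put $R=(\bar A')^{-1/2}$, and define

$$\varphi(t)=\operatorname{dist}\big(\log t,[-\log\gamma,0]\big)^2,\qquad\Phi(B)=\operatorname{tr}\varphi(RB'R).$$

Since $\varphi\in C^1(0,\infty)$, the function $\Phi$ is $C^1$ on $\{B'>0\}$, with gradient $R\,\dot\varphi(RB'R)R$, where $\dot\varphi$ is the derivative of $\varphi$. Let $A$ minimize $\Phi$ on $K$, let $C=-\nabla\Phi(A)$, and let $a_1,\dots,a_N$ be the eigenvalues of $RA'R$. Differentiating $\Phi(L_{\theta,\xi}(A,B))$ at $\theta=0$ gives (3.2) for every $B\in K$.

By assumption, some $a_i$ lies outside $[1/\gamma,1]$. Hence

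$$C:(\bar A-A)=\sum_i\dot\varphi(a_i)(a_i-1)>0,$$

because all the terms are nonnegative and one is positive. It follows that $C:(B-A)>0$ for some $B\in K$, and Remark 3.2 gives $C>0$. This means that $a_i<1/\gamma$ for all $i$, that is, $\gamma A'<\bar A'$.

The positive numbers $w_i=-a_i\dot\varphi(a_i)=2\log(1/(\gamma a_i))$ are ordered in the same way as the numbers $1/a_i$. By Chebyshev's sum inequality,

$$N\,C:\bar A'=N\sum_i\frac{w_i}{a_i}\ge\sum_iw_i\sum_i\frac1{a_i}=(C:A')\operatorname{tr}\big((A')^{-1}\bar A'\big).$$

Dividing $C$ by $C:A'$, we obtain (4.1).

Finally, suppose that $\bar A'\le\gamma B'$ with $B\in K$. Then $D=B-A>0$, and the Cauchy–Schwarz inequality gives

$$D-\frac{D\xi\otimes D\xi}{B\xi\cdot\xi}\ge\frac{A\xi\cdot\xi}{B\xi\cdot\xi}\,D>0 .$$

Since $C>0$, this contradicts (3.2). $\square$

It is therefore enough to show that every matrix of $\operatorname{co}K$ is dominated.

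**Lemma 4.3.** *If $\bar A_0,\bar A_1\in\operatorname{co}K$ are dominated and $\bar A_1-\bar A_0$ is singular, then every point of the segment joining them is dominated.*

*Proof.* Put $X_j=\alpha I+\bar A_j'/\gamma$ and choose $B_j\in K$ with $B_j\ge X_j$. For $\xi\ne0$ in the kernel of $X_1-X_0$, monotonicity and (2.2) give

$$L_{\theta,\xi}(B_0,B_1)\ge L_{\theta,\xi}(X_0,X_1)=(1-\theta)X_0+\theta X_1.\qquad\square$$

**Lemma 4.4.** *Every convex combination of two matrices $B_0,B_1\in K$ is dominated.*

*Proof.* The elements of $K$ are dominated, so by Lemma 4.3 we may assume that $B_1-B_0$ is invertible. Write $B_0'=\sum a_i\,v_i\otimes v_i$ and $B_1'=\sum b_i\,v_i\otimes v_i$. After exchanging the two matrices and reordering if necessary, $d_i=b_i-a_i>0$ for $i\le m$.

For $\theta\in(0,1)$, let $X\in K$ be given by (2.3) with $A=B_1$, $B=B_0$ and the first $m$ vectors of the dual basis. Then $X'=\sum x_i\,v_i\otimes v_i$, where $x_i=\theta a_i+(1-\theta)b_i$ for $i>m$. For $i\le m$, using (2.1), we have

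$$x_i=b_i-\frac{\theta d_i}{1-\dfrac{(1-\theta)d_i}{mB_1\xi_i\cdot\xi_i}}\ \ge\ b_i-\frac{\theta d_i}{1-(1-\theta)\eta/m}=(1-s)a_i+sb_i,\qquad s=\frac{1-\theta}{1-\theta+\rho^2\theta}.$$

Since $s\le1-\theta$, in both cases $x_i\ge\theta a_i+sb_i$. Thus $X'\ge\theta B_0'+sB_1'$. By the Cauchy–Schwarz inequality,

$$1-\theta-s=\frac{\rho^2-1}{\dfrac1\theta+\dfrac{\rho^2}{1-\theta}}\le\frac{\rho^2-1}{(1+\rho)^2},$$

that is, $\theta+s\ge1/\gamma$. Hence $(\theta B_0+sB_1)/(\theta+s)$ is dominated. As $\theta$ runs through $(0,1)$, this matrix runs through the open segment. $\square$

**Lemma 4.5.** *Assume that $N=2m$. Let $\bar A=\sum_j\theta_jB_j$ be a convex combination of elements of $K$ such that every $B_j-\bar A$ has at least $m$ positive eigenvalues. Then $\bar A$ is dominated.*

*Proof.* Otherwise (1.6) fails for all elements of $K$, and Lemma 4.2 provides $A$ and $C$. Let $B$ be one of the $B_j$, and write $A'=\sum v_i\otimes v_i$ and $B'=\sum b_i\,v_i\otimes v_i$. All the $b_i$ are positive. Since $B-A>B-\bar A$, we may assume that $b_i>1$ for $i\le m$. Put

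$$c_i=Cv_i\cdot v_i,\qquad l=C:(B-A)=\sum_{i=1}^Nc_ib_i-1,\qquad x=\frac1m\operatorname{tr}\big((A')^{-1}B'\big)-1 .$$

Note that $x\ge\frac1m\sum_{i\le m}(b_i-1)>0$. We claim that

$$l\le\frac{\rho-1}{2\rho}\,x.\tag{4.2}$$

We may suppose that $l>0$. By (2.1), $b_i=B'\xi_i\cdot\xi_i\le\eta B\xi_i\cdot\xi_i$. So (3.2) with $\xi=\xi_i$ gives $l\le\eta c_i(b_i-1)^2/b_i$. The function $t\mapsto(1+1/t)^2$ is convex and decreasing on $(0,\infty)$. With $\mu=m/\eta=\rho^2/(\rho^2-1)$, we deduce

$$1+l\ge\sum_{i=1}^mc_ib_i\ge\frac l\eta\sum_{i=1}^m\Big(1+\frac1{b_i-1}\Big)^2\ge l\mu\Big(1+\frac1x\Big)^2 .$$

Consequently,

$$\frac1l\ge\mu-1+\frac{2\mu}x+\frac\mu{x^2}\ge\frac2x\Big(\mu+\sqrt{\mu(\mu-1)}\Big)=\frac{2\rho}{(\rho-1)x},$$

which is (4.2).

Both sides of (4.2) are affine in $B$. We average with the weights $\theta_j$ and use (4.1). For $g=C:\bar A'$ this gives

$$g-1\le\frac{\rho-1}{2\rho}(2g-1),$$

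or equivalently $g\le\gamma$. But $\gamma A'<\bar A'$, $C>0$ and $C:A'=1$ imply $g>\gamma$, a contradiction. $\square$

*Proof of Theorem 4.1.* We show by induction on $r$ that every convex combination $\bar A$ of $r+1$ matrices $B_0,\dots,B_r\in K$ is dominated. Lemma 4.4 covers $r\le1$. Let $r\ge2$. We may assume that the $B_j$ are affinely independent and that $\bar A$ lies in the relative interior of their simplex, since otherwise fewer matrices suffice. Let $V$ be the $r$-dimensional space spanned by the differences $B_j-B_0$.

Suppose that $V$ contains a nonzero singular matrix. The line through $\bar A$ in that direction meets the relative boundary of the simplex at two points. They are dominated by the induction hypothesis, and Lemma 4.3 applies.

Otherwise, $V\setminus\{0\}$ consists of invertible matrices. It is connected because $r\ge2$, so the number of positive eigenvalues is constant on it. Comparing $X$ with $-X$, we see that this number is $N/2$. Hence $N=2m$, and Lemma 4.5 applies because $B_j-\bar A\in V\setminus\{0\}$.

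Thus every element of $\operatorname{co}K$ is dominated, and Lemma 4.2 gives (1.6). $\square$

*Remark 4.6.* Singular matrices play for divergence-free fields the role that matrices of rank one play for gradients; see [6]. An induction on the dimension which distinguishes whether such directions are present is familiar from the study of semiconvex hulls; see [15]. The exact constant comes from Lemma 4.5, which shows that a simplex without singular directions is no worse than the worst segment.

## 5. Optimality of the constants

The constants (1.4) depend on $\alpha,\beta$ only through $\alpha/\beta$, so in this section we take $\beta=1$. Let $n=N-m$, so that $1\le n\le m$. Let $P$ be the orthogonal projection onto the first $m$ coordinates, and let $Q=I-P$. Our two materials are

$$A_0=\alpha P+Q,\qquad A_1=P+\alpha Q .$$

We also use the matrices

$$E=\frac\rho{\sqrt m}P+\frac1{\sqrt n}Q,\qquad C_0=E^2,\qquad Z=\frac1{\sqrt m}P+\frac1{\sqrt n}Q .$$

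Since $A_1-A_0=\eta(P-Q)$, we have

$$C_0:(A_1-A_0)^+=\rho^2\,C_0:(A_1-A_0)^-,\qquad C_0:A_1=\rho^2+\alpha=\kappa\,C_0:A_0.\tag{5.1}$$

To define the translation, put

$$\lambda=\frac{m\alpha}{m-1+m\alpha},\qquad\tau=\frac\lambda{\alpha\rho},\qquad(\nu,\nu_1)=\begin{cases}\big(\frac\alpha{1+\alpha},\frac1{1+\alpha}\big)&\text{if }N\ge3,\\ (1,\rho)&\text{if }N=2.\end{cases}$$

From $m/\rho^2=m-1+\alpha$ one checks that

$$m-1+m\alpha=\frac{m^2}{\rho^2}-(m-1)^2,\qquad\lambda+\frac\eta\alpha=\frac\lambda{\alpha^2\rho^2},\qquad\nu+\frac\eta\alpha=\frac{\nu_1^2}\nu.\tag{5.2}$$

For $\sigma\in\mathcal M_N$ we write $a=P:\sigma/\sqrt m$ and $b=Q:\sigma/\sqrt n$, and we define the quadratic form

$$T(\sigma)=|\sigma|^2-\lambda(a^2+b^2)+2\tau ab-\sum_{i\le m<j}\Big(\nu(\sigma_{ij}^2+\sigma_{ji}^2)+2\nu_1\sigma_{ij}\sigma_{ji}\Big).$$

**Lemma 5.1.** *The form $T$ has the following properties.*

(i) *$T(\sigma)\le A_j^{-1}\sigma:\sigma$ for $j=0,1$ and all $\sigma\in\mathcal M_N$. Equality holds for $j=0$ and $\sigma=A_0E$.*

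(ii) *$T(\sigma)\ge0$ whenever $\det\sigma=0$.*

(iii) *$T(Z)=2/s_*$, where $s_*=m/\rho-(m-1)$.*

*Proof.* (i) We have $A_0^{-1}\sigma:\sigma=|\sigma|^2+(\eta/\alpha)|P\sigma|^2$ and $|P\sigma|^2\ge a^2+\sum_{i\le m<j}\sigma_{ij}^2$. By (5.2),

$$A_0^{-1}\sigma:\sigma-T(\sigma)\ge\lambda\Big(b-\frac a{\alpha\rho}\Big)^2+\nu\sum_{i\le m<j}\Big(\sigma_{ji}+\frac{\nu_1}\nu\sigma_{ij}\Big)^2\ge0 .$$

For $\sigma=A_0E$ we have $a=\alpha\rho$ and $b=1$, and both inequalities are equalities. The proof for $A_1$ is the same, with the two groups of indices exchanged.

(ii) For $N=2$ we have $\lambda=1$ and $\tau=\rho$, so that $T(\sigma)=2\rho\det\sigma$. Let $N\ge3$. Then $m\ge2$, and

$$T(\sigma)=|P\sigma P|^2+|Q\sigma Q|^2-\lambda(a^2+b^2)+2\tau ab+\frac1{1+\alpha}|P(\sigma-\sigma^t)Q|^2 .$$

Take $\xi\ne0$ with $\sigma^t\xi=0$. The form $T$ is invariant under $\sigma\mapsto O\sigma O^t$ for every orthogonal $O$ which commutes with $P$. So we may assume that only the first and last components of $\xi$ can be nonzero. Then $\sigma_{11}\sigma_{NN}=\sigma_{1N}\sigma_{N1}$. With $u=\sqrt m\,\sigma_{11}$ and $v=\sqrt n\,\sigma_{NN}$, it follows that

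$$|P(\sigma-\sigma^t)Q|^2\ge(\sigma_{1N}-\sigma_{N1})^2\ge4(\sigma_{11}\sigma_{NN})^-\ge\frac4m(uv)^- .$$

The Cauchy–Schwarz inequality for the remaining diagonal entries gives

$$|P\sigma P|^2\ge a^2+\frac{(u-a)^2}{m-1},\qquad|Q\sigma Q|^2\ge b^2+\frac{(v-b)^2}{m-1}.$$

In the second inequality we used that $n\le m$, and that $v=b$ if $n=1$.

Put $r=(m-1)\rho/m$. The first identity in (5.2) shows that $0<r<1$ and

$$1+(m-1)(1-\lambda)=\frac1{1-r^2},\qquad(m-1)\tau=\frac r{1-r^2}.$$

Therefore

$$(m-1)T(\sigma)\ge u^2+v^2+\Big[\frac{a^2+2rab+b^2}{1-r^2}-2ua-2vb\Big]+\frac{4(m-1)}{m(1+\alpha)}(uv)^- .$$

The minimum of the bracket over $(a,b)\in\mathbf R^2$ is $-(u^2-2ruv+v^2)$. Hence

$$T(\sigma)\ge\frac2m\Big(\rho\,uv+\frac2{1+\alpha}(uv)^-\Big).$$

This is nonnegative, because $m\ge2$ implies $\rho\le\rho^2\le2/(1+\alpha)$.

(iii) For $\sigma=Z$ we have $a=b=1$. By (5.2),

$$T(Z)=2(1-\lambda+\tau)=\frac{2(m-1+m/\rho)}{m-1+m\alpha}=\frac2{s_*}.\qquad\square$$

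Let $K_*$ be the compact set of matrices $B\in\mathcal M_N^s(\alpha,1)$ such that

$$T(BX)\le BX:X\quad\forall X\in\mathcal M_N,\tag{5.3}$$

$$B\le(1-\theta)A_0+\theta A_1\quad\text{for some }\theta\in[0,1].\tag{5.4}$$

By Lemma 5.1(i), it contains $A_0$ and $A_1$. We denote by $M_*(\Omega)$ the local set of all measurable functions from $\Omega$ into $K_*$.

**Proposition 5.2.** *The set $M_*(\Omega)$ is $H$-closed. In particular, $K_*$ is stable under lamination.*

*Proof.* Let $B_h\in M_*(\Omega)$ $H$-converge to $B$. Then $B$ has values in $\mathcal M^s_N(\alpha,1)$ and is bounded above by any weak-$*$ cluster point of $B_h$ (see [1], [10]). The symmetric matrices satisfying (5.4) form a closed convex set, which contains all matrices smaller than one of its elements. So $B$ satisfies (5.4) a.e.

Fix $X\in\mathcal M_N$. The correctors of $H$-convergence [10] are functions $u_h$ with $\nabla u_h\rightharpoonup X$ and $\sigma_h=B_h\nabla u_h\rightharpoonup BX$ in $L^2$, and with $\operatorname{div}\sigma_h$ compact in $H^{-1}$. We use Tartar's theorem on quadratic forms [11]. For such a sequence $\sigma_h$, it states that $\int\phi\,T(\sigma_h)$ is lower semicontinuous for every $0\le\phi\in C_c^\infty(\Omega)$, provided that $T(\sigma)\ge0$ whenever $\sigma^t\xi=0$ for some $\xi\ne0$. This condition is Lemma 5.1(ii). Together with the div-curl lemma, it gives

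$$\int_\Omega\phi\,T(BX)\,dx\le\liminf_h\int_\Omega\phi\,T(\sigma_h)\,dx\le\lim_h\int_\Omega\phi\,\sigma_h:\nabla u_h\,dx=\int_\Omega\phi\,BX:X\,dx .$$

Letting $X$ vary in a countable dense set, we obtain (5.3) a.e. $\square$

**Theorem 5.3.** *For every $N\ge2$ and every contrast, the constant $\gamma$ in Theorem 4.1 is optimal. More precisely, let $\bar A=\frac12(A_0+A_1)$. If $B\in K_*$, $t>0$ and $\bar A-\alpha I\le t(B-\alpha I)$, then $t\ge\gamma$.*

*Proof.* Since $\bar A-\alpha I=(\eta/2)I$, we have $B\ge sI$ with $s=\alpha+\eta/(2t)$. By (5.3),

$$\frac2{s_*}=T(Z)\le B^{-1}Z:Z\le\frac2s .$$

Thus $\eta/(2t)\le s_*-\alpha=m(\rho-1)/\rho^2$. As $\eta=m(\rho^2-1)/\rho^2$, this means that $t\ge(1+\rho)/2$. $\square$

For Theorem 3.3, the algebraic equalities (5.1) are not enough: the pair $(A_0,C_0)$ must also occur at a solution of (1.1). The next three lemmas prepare this.

**Lemma 5.4.** *Let $B\in K_*$ and $D=B-A_0$. Then*

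$$Q:D\le-\frac{|D|}{3N}.\tag{5.5}$$

*Moreover, for every $e\in\mathcal M_N$, the matrix $\delta=B(E+e)-A_0E$ satisfies*

$$(A_0e-\delta):E+\delta:e\ge T(\delta).\tag{5.6}$$

*In particular, $C_0:D\le-T(DE)$.*

*Proof.* By (5.4), $D\le\theta\eta(P-Q)$. Hence $t=-Q:D$ satisfies $t\ge\theta\eta$, and $tI-D\ge0$. Also $P:D=P:(B-\alpha I)\ge0$, so $\operatorname{tr}D\ge-t$. It follows that $|tI-D|\le\operatorname{tr}(tI-D)\le(N+1)t$, which implies (5.5).

The nonnegative quadratic form $A_0^{-1}\sigma:\sigma-T(\sigma)$ vanishes at $A_0E$, and so does its gradient. Therefore

$$T(A_0E+\delta)=A_0E:E+2\delta:E+T(\delta).$$

By (5.3), the left-hand side is at most $(A_0E+\delta):(E+e)$. This gives (5.6). The last assertion is the case $e=0$. $\square$

**Lemma 5.5.** *Let $\omega$ be an open ball with $\bar\omega\subset\Omega$. There is $c_1>0$ such that every divergence-free $\delta\in L^2(\Omega,\mathcal M_N)$ satisfies*

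$$\int_\omega T(\delta)\,dx+c_1\int_{\Omega\setminus\omega}|\delta|^2dx\ge0,\qquad\Big|\int_\omega\delta\,dx\Big|\le c_1\|\delta\|_{L^2(\Omega\setminus\omega)}.$$

*Proof.* Take a larger concentric ball $\omega_1\subset\Omega$ and $\phi\in C_c^\infty(\omega_1)$ equal to $1$ on $\omega$. The annulus $\Sigma=\omega_1\setminus\bar\omega$ is connected, and each column $\delta_i$ satisfies $\int_\Sigma\delta_i\cdot\nabla\phi\,dx=0$. So there is $\psi_i\in H^1(\Sigma)$ with

$$\int_\Sigma\nabla\psi_i\cdot\nabla v\,dx=\int_\Sigma(\delta_i\cdot\nabla\phi)\,v\,dx\qquad\forall v\in H^1(\Sigma).$$

The field $\tilde\delta=\phi\delta+\chi_\Sigma\nabla\psi$ has compact support and is divergence-free in $\mathbf R^N$. It equals $\delta$ in $\omega$, and $\|\tilde\delta\|_{L^2(\mathbf R^N\setminus\omega)}\le c\|\delta\|_{L^2(\Sigma)}$.

The real and imaginary parts of the Fourier transform of $\tilde\delta$ are singular matrices. By Plancherel's formula and Lemma 5.1(ii), $\int_{\mathbf R^N}T(\tilde\delta)\,dx\ge0$. Also $\int_{\mathbf R^N}\tilde\delta\,dx=0$, as for any divergence-free field with compact support. Both assertions follow. $\square$

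To handle the boundary condition we use the following known result [4]: on a cube of $\mathbf R^N$ there is a Lipschitz map into $\mathbf R^N$ which vanishes on the boundary and whose gradient is an orthogonal matrix a.e. Fix $C_1>0$ with $|C_1-Q|\le1/(12N)$. After a linear change of variables and a decomposition into dyadic cubes, we obtain for each open $U\subset\Omega$ a Lipschitz map $w_U\in H_0^1(\Omega)^N$ such that

$$w_U=0\ \text{ outside }U,\qquad\nabla w_U(\nabla w_U)^t=C_1\ \text{ a.e. in }U.$$

In particular, $\nabla w_U=0$ a.e. outside $U$.

**Lemma 5.6.** *For every $c_0>0$ there is $L>0$, independent of $U$, with the following property. If $|\nabla y^0|\le c_0$ and $L_1\ge L$, then a.e. in $U$*

$$(B-A_0)\nabla(y^0+Lw_U):\nabla(y^0+L_1w_U)\le-\frac{LL_1}{6N}|B-A_0|\qquad\forall B\in K_* .$$

*Proof.* The left-hand side equals $LL_1(B-A_0):X$, where $X$ is the symmetric part of $(\nabla w_U+\nabla y^0/L)(\nabla w_U+\nabla y^0/L_1)^t$. For large $L$ we have $|X-Q|\le1/(6N)$, and we apply (5.5). $\square$

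**Theorem 5.7.** *Let $N\geq2$, and let $\omega$ be an open ball with $\bar\omega\subset\Omega$. There exist $f\in H^{-1}(\Omega)^N$ and $z\in H_0^1(\Omega)^N$ such that problem (1.1), with $k=N$, $M(\Omega)=M_*(\Omega)$ and*

$$J(y)=\sum_{i=1}^N\int_\Omega|\nabla(y_i-z_i)|^2dx,$$

*has the constant matrix $A_0$ as its unique solution, and $C$ is a positive multiple of $C_0$ in $\omega$. Consequently, for $B=A_1$ both inequalities (1.5) are equalities in $\omega$.*

*Proof.* Choose $y^0\in C_c^\infty(\Omega)^N$ with $\nabla y^0=E$ in $\omega$. Let $U=\Omega\setminus\bar\omega$ and take $L$ from Lemma 5.6. For $L_1\ge L$ to be fixed below, put

$$\bar y=y^0+Lw_U,\qquad\bar p=y^0+L_1w_U,\qquad f=-\operatorname{div}A_0\nabla\bar y .$$

Then $\bar y$ is the state of $A_0$. Let $B\in M_*(\Omega)$ have state $y$, and set

$$D=B-A_0,\qquad e=\nabla(y-\bar y),\qquad\delta=B\nabla y-A_0\nabla\bar y=D\nabla\bar y+Be .$$

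The field $\delta$ is divergence-free, so

$$\int_\Omega A_0e:\nabla\bar p\,dx=\int_\Omega g\,dx,\qquad\text{where } g=(A_0e-\delta):\nabla\bar p+\delta:e.$$

In $\omega$ we have $g\ge T(\delta)$ by (5.6). In $U$, Lemma 5.6 and $|D|\le\sqrt N$ give

$$\begin{aligned}g&=-D\nabla\bar y:\nabla\bar p-De:\nabla\bar p+D\nabla\bar y:e+Be:e\\&\ge\frac{LL_1}{6N^{3/2}}|D|^2-\big(\|\nabla\bar p\|_\infty+\|\nabla\bar y\|_\infty\big)|D||e| .\end{aligned}$$

On the other hand, $c_1|\delta|^2\le c_2|D|^2+2c_1|e|^2$, where $c_2=2c_1\|\nabla\bar y\|_\infty^2$ does not depend on $L_1$. Fix $L_1\geq L$ with $LL_1\ge6N^{3/2}(c_2+2)$. By Young's inequality, there is $\Lambda>1$, independent of $B$, such that

$$g\ge c_1|\delta|^2+|D|^2-(\Lambda-1)|e|^2\quad\text{a.e. in }U.$$

Lemma 5.5 now gives

$$\int_\Omega A_0e:\nabla\bar p\,dx+\Lambda\int_\Omega|e|^2dx\ge\int_\Omega|e|^2dx+\int_U|D|^2dx.\tag{5.7}$$

Let $q\in H_0^1(\Omega)^N$ solve $\Delta q=\operatorname{div}A_0\nabla\bar p$, and take $z=\bar y-q/(2\Lambda)$. The left-hand side of (5.7) is then $\Lambda(J(y)-J(\bar y))$. Hence $A_0$ is a solution. Its adjoint state is $\bar p/\Lambda$, so $C=C_0/\Lambda$ in $\omega$, and (5.1) gives the equalities.

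If $B$ is any solution, (5.7) shows that $e=0$ in $\Omega$ and $D=0$ in $U$. Then $\delta=\chi_\omega DE$, and Lemma 5.5 gives $\int_\omega D\,dx=0$. By (5.5), $D=0$ a.e. $\square$

*Remark 5.8.* Theorems 5.3 and 5.7 remain true for any smaller control set which contains $A_0$ and $A_1$. So the mixtures of two materials with fixed orientations already attain the constants. For $N\ge3$ we do not know the best constants within the class of control sets which are invariant under rotations.

## 6. Applications

We now take $J(y)=\sum_i\langle f_i,y_i\rangle$. Then $p_i=y_i$ and $C=\nabla y(\nabla y)^t\ge0$. The cost of a control is its compliance

$$\mathcal E(A)=\int_\Omega A:C\,dx=\max_{v\in H_0^1(\Omega)^k}\Big\{2\sum_{i=1}^k\langle f_i,v_i\rangle-\int_\Omega A\nabla v:\nabla v\,dx\Big\}.\tag{6.1}$$

This functional is convex, so the only nonconvexity is that of $M(\Omega)$. We denote by $M^c(\Omega)$ the weak-$*$ closed convex hull of $M(\Omega)$.

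**First problem.** A descent method based on admissible directions, as proposed in [3], can stop only at a stationary control. We ask how far from optimal such a control can be.

**Theorem 6.1.** *Assume that $M(\Omega)$ is local and $H$-closed, with values in $\mathcal M_N^s(\alpha,\beta)$. If $A$ is stationary for the compliance, then*

$$\mathcal E(A)\le\kappa\,\mathcal E(B)\qquad\forall B\in M^c(\Omega).$$

*The constant is optimal for every $N\ge2$ and every contrast, even for $B\in M(\Omega)$. Namely, for $M(\Omega)=M_*(\Omega)$, $k=N$ and any $\tilde\kappa<\kappa$, there is $f$ such that $A_0$ is stationary, is a strict local minimizer for the $L^\infty$ norm, and satisfies $\mathcal E(A_0)>\tilde\kappa\,\mathcal E(A_1)$.*

*Proof.* Since $C\ge0$, Theorem 3.3 gives $\int_\Omega B:C\,dx\le\kappa\,\mathcal E(A)$ for $B\in M(\Omega)$, and hence for $B\in M^c(\Omega)$. Taking $v=y/\kappa$ in formula (6.1) for $B$, where $y$ is the state of $A$, we obtain $\mathcal E(B)\ge\mathcal E(A)/\kappa$.

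For the example, fix $\varepsilon>0$ so small that $C_\varepsilon=C_0+\varepsilon Q$ satisfies

$$\kappa_\varepsilon:=\frac{C_\varepsilon:A_1}{C_\varepsilon:A_0}>\tilde\kappa .$$

Put $G=A_1-\kappa_\varepsilon A_0$. The symmetric matrix $C_\varepsilon^{1/2}GC_\varepsilon^{1/2}$ has zero trace, so it has zero diagonal in some orthonormal basis. The images $\zeta_i$ of this basis under $C_\varepsilon^{1/2}$ satisfy

$$\sum_{i=1}^N\zeta_i\otimes\zeta_i=C_\varepsilon,\qquad G\zeta_i\cdot\zeta_i=0 .$$

Take $\phi\in C_c^\infty(\Omega)$ with $0\le\phi\le1$, and let $U=\{x\in\Omega:\phi(x)<1\}$. With $S(t)=\operatorname{dist}(t,\mathbf Z)$ and $h>0$, define

$$y_i^0(x)=h^{-1}\phi(x)S(h\zeta_i\cdot x).$$

For large $h$ we have $|\nabla y^0|\le c_0:=1+(\operatorname{tr}C_\varepsilon)^{1/2}$. Take the corresponding $L$ from Lemma 5.6, which depends neither on $\phi$ nor on $h$. Put $\bar y=y^0+Lw_U$ and $f=-\operatorname{div}A_0\nabla\bar y$.

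The matrix $C=\nabla\bar y(\nabla\bar y)^t$ associated with $A_0$ equals $C_\varepsilon$ a.e. in $\Omega\setminus U$. There, for $B\in K_*$ and $D=B-A_0$, Lemma 5.4 gives

$$C:D\le-T(DE)-\frac\varepsilon{3N}|D| .$$

In $U$ we use Lemma 5.6 with $L_1=L$. Since $T$ is quadratic, there is $c>0$ such that $C:(B-A_0)\le-c|B-A_0|$ a.e. in $\Omega$, for every $B\in M_*(\Omega)$ close enough to $A_0$ in $L^\infty$. Thus $C:H\le0$ a.e. for every admissible direction $H$, and $A_0$ is stationary. Moreover, taking $v=\bar y$ in (6.1), we get for these $B$

$$\mathcal E(B)\ge\mathcal E(A_0)+c\int_\Omega|B-A_0|\,dx .$$

So $A_0$ is a strict local minimizer.

Let $y^1$ be the state of $A_1$. Then $\operatorname{div}A_1\nabla(\bar y-\kappa_\varepsilon y^1)=\operatorname{div}G\nabla\bar y$, and

$$G\nabla\bar y_i=\phi\,S'(h\zeta_i\cdot x)\,G\zeta_i+h^{-1}S(h\zeta_i\cdot x)\,G\nabla\phi+LG\nabla(w_U)_i .$$

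Because $G\zeta_i\cdot\zeta_i=0$, the divergence of the first term is $S'(h\zeta_i\cdot x)\,G\zeta_i\cdot\nabla\phi$. As $h\to\infty$, this tends to zero weakly in $L^2(\Omega)$, hence strongly in $H^{-1}(\Omega)$. The second term tends to zero uniformly. The third has $L^2$ norm $O(|U|^{1/2})$. Therefore

$$\limsup_{h\to\infty}\big|\mathcal E(A_0)-\kappa_\varepsilon\mathcal E(A_1)\big|=\limsup_{h\to\infty}\Big|\int_\Omega A_0\nabla\bar y:\nabla(\bar y-\kappa_\varepsilon y^1)\,dx\Big|\le c_3|U|^{1/2},$$

with $c_3$ independent of $\phi$. Since $\mathcal E(A_0)\ge(C_\varepsilon:A_0)\,|\Omega\setminus U|$, it suffices to choose first $|U|$ small and then $h$ large. $\square$

**Second problem.** Replacing $M(\Omega)$ by $M^c(\Omega)$ gives a convex problem, whose value is a lower bound for the minimal compliance. We determine its accuracy in the worst case.

**Theorem 6.2.** *Assume that $M(\Omega)$ is nonempty, local and $H$-closed, with values in $\mathcal M_N^s(\alpha,\beta)$. Then*

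$$\inf_{M^c(\Omega)}\mathcal E\le\inf_{M(\Omega)}\mathcal E\le\gamma\inf_{M^c(\Omega)}\mathcal E .$$

*The supremum of $\inf_{M(\Omega)}\mathcal E/\inf_{M^c(\Omega)}\mathcal E$ over all contrasts, all such control sets and all nonzero loads is $\gamma_N$ if $N\ge3$, and is infinite if $N=2$. It is the same if only $k=N$ is allowed.*

*Proof.* Let $(B_j)$ be a sequence in $M(\Omega)$ which is dense for the $L^1$ norm, and let $K(x)$ be the closure of $\{B_j(x):j\geq1\}$. Every $B\in M(\Omega)$ satisfies $B(x)\in K(x)$ a.e. This applies to the fields $L_{\theta,\xi}(B_i,B_j)$, which are $H$-limits of layered elements of $M(\Omega)$. Taking $\theta$ and $\xi$ rational and using continuity, we see that $K(x)$ is stable under lamination for a.e. $x$.

Let $\bar A$ be a finite convex combination of elements of $M(\Omega)$, and let $t>\gamma$. By Theorem 4.1, for a.e. $x$ there is a first index $j(x)$ such that $\bar A(x)\le tB_{j(x)}(x)$. The field $A(x)=B_{j(x)}(x)$ is measurable and belongs to $M(\Omega)$ by locality. By (6.1), $\mathcal E(A)\le t\,\mathcal E(\bar A)$. By Mazur's lemma, every element of $M^c(\Omega)$ is an a.e. limit of such fields $\bar A$, and $\mathcal E$ is continuous along these sequences. This proves the inequalities.

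For the lower bound on the supremum, let $\omega$ be an open ball with $\bar\omega\subset\Omega$, and let $0<\varepsilon<\alpha<1$. Let $M(\Omega)$ consist of the fields which have values in $K_*$ in $\omega$ and equal $\varepsilon I$ outside $\omega$. It is local, and it is $H$-closed by Proposition 5.2 and the local character of $H$-convergence. Take $k=N$ and $f=-\operatorname{div}(\chi_\omega Z)$.

If $B\in M(\Omega)$ has state $y$, then $\delta=B\nabla y-\chi_\omega Z$ is divergence-free. Put $t=\|\delta\|_{L^2(\Omega\setminus\omega)}$. By (5.3) and Lemmas 5.1(iii) and 5.5,

$$\mathcal E(B)\ge\int_\omega T(Z+\delta)\,dx+\frac{t^2}\varepsilon\ge\frac{2|\omega|}{s_*}-c_4t+\Big(\frac1\varepsilon-c_1\Big)t^2,$$

with $c_4$ independent of $B$ and $\varepsilon$. Hence $\inf_{M(\Omega)}\mathcal E\ge2|\omega|/s_*-O(\varepsilon)$.

The field $\bar A$ which equals $\frac12(A_0+A_1)=\frac{1+\alpha}2I$ in $\omega$ and $\varepsilon I$ outside belongs to $M^c(\Omega)$. By (6.1),

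$$\mathcal E(\bar A)\le\int_\omega\bar A^{-1}Z:Z\,dx=\frac{4|\omega|}{1+\alpha}.$$

Letting $\varepsilon\to0$, we find that the supremum is at least $(1+\alpha)/(2s_*)$. As $\alpha\to0$, the number $s_*$ tends to $\sqrt{m(m-1)}-(m-1)$. This limit is $1/(2\gamma_N)$ for $N\ge3$ and is zero for $N=2$. $\square$

*Remark 6.3.* Unlike Theorems 3.3, 4.1 and 6.1, Theorem 6.2 asserts optimality only for the constant which is uniform in the contrast. We also recall that locality excludes integral constraints, such as a prescribed total amount of one material.
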